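# The Optimal 1/2-Swap Regret of Online Submodular Maximization Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *swap regret* in *online unconstrained submodular maximization (online USM)*. A learner repeatedly chooses a subset of $[n]$ and is paid by a nonnegative submodular function. It is compared with the best rule, in hindsight, for replacing each set it played by another set. An efficient learner cannot guarantee any constant fraction of this benchmark above $\frac12$. Known reductions reach the factor $\frac12$, with average error $\epsilon$, after $(n/\epsilon)^{O(1/\epsilon)}$ rounds.

We show that the right number of rounds is $n^{\Theta(\log(1/\epsilon))}$, for all $\epsilon$ between an inverse polynomial and a small constant. The upper bound is achieved in polynomial time per round. The lower bound holds for every algorithm that makes at most $2^{n^{1/4}}$ value queries per round, although polynomially many rounds suffice with unlimited queries. Over an unbounded horizon, the optimal cumulative $\frac12$-swap regret of an efficient algorithm is $n^{\Theta(\log n)}$.

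The main ingredient of the algorithm is a strengthening of the balancer of Roughgarden and Wang. It keeps its $\frac12$ guarantee even when one sixth of its choices are replaced by uniformly random sets.

## 1 Introduction

This paper asks how quickly *swap regret* can be driven down when the best response to the past is a *submodular maximization* problem, and so can only be approximated.

**Swap regret.** A learner has low swap regret if it could not have gained much by passing its actions through any fixed map from actions to actions. This is the guarantee under which learning dynamics approach correlated equilibria. With $N$ actions, the algorithm of Blum and Mansour (2007) reaches average swap regret $\epsilon$ in $O(N\log N/\epsilon^2)$ rounds, which is too many when $N$ is exponential. Dagan et al. (2024) and Peng and Rubinstein (2024) reduced this to $(\log N/\epsilon)^{O(1/\epsilon)}$. They also proved that $\exp(\epsilon^{-\Omega(1)})$ rounds are necessary when $N$ is large.

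**Submodular rewards.** A function $f:2^{[n]}\to[0,1]$ is *submodular* if the marginal value $f(S\cup\{i\})-f(S)$ is nonincreasing in $S\subseteq[n]\setminus\{i\}$. We do not assume monotonicity, and we access functions through value queries. Half of the maximum can be obtained in polynomial time (Buchbinder et al., 2015), and any larger constant fraction needs exponentially many queries (Feige et al., 2011). Roughgarden and Wang (2018) obtained the factor $\frac12$ online, against the best *fixed* set.

**Swap regret for online USM.** In each round $t=1,\ldots,T$:

- The algorithm announces a distribution $P^t$ over subsets of $[n]$.
- The adversary, who has seen $P^1,\ldots,P^t$, selects a submodular $f^t:2^{[n]}\to[0,1]$.
- The algorithm earns $\mathbb E_{S\sim P^t}f^t(S)$ and gains query access to $f^t$.

As in the work cited above, swap regret is measured on the announced distributions. The *$\frac12$-swap regret* is

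$$
\mathrm{Swap}=\max_{\phi:2^{[n]}\to2^{[n]}}\ \sum_{t=1}^T\mathbb E_{S\sim P^t}\Big[\tfrac12 f^t(\phi(S))-f^t(S)\Big].
$$

Constant maps are allowed, so offline hardness rules out any larger constant in place of $\frac12$. An algorithm is *efficient* if each round, including sampling from $P^t$, takes polynomially many queries and arithmetic operations. Our question is the following.

> *How many rounds does an efficient algorithm need before its expected $\frac12$-swap regret is at most $\epsilon T$?*

We have not seen this case treated in print. The best bound we can derive from earlier work is $(n/\epsilon)^{O(1/\epsilon)}$ (Corollary 2.2). The known lower bounds concern exact swap regret and do not apply. We determine the answer up to the constant in the exponent.

> *For $1/\mathrm{poly}(n)\le\epsilon\le1/81$, the number of rounds is $n^{\Theta(\log(1/\epsilon))}$. The best cumulative bound valid for all $T$ is $n^{\Theta(\log n)}$.*

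Thus the exponential dependence on $1/\epsilon$ disappears, but a polynomial rate is impossible.

**Consequences.** Consider a game in which each player chooses a set and has a utility in $[0,1]$ that is submodular in her own choice. Suppose that all players run our algorithm on their expected utilities. After quasi-polynomially many rounds, the average play is an approximate correlated equilibrium: in expectation, no way of reacting to her recommendation gives a player more than twice her utility plus $2\epsilon$.

The lower bound is computational. With unlimited queries, $O(n^2/\epsilon^4)$ rounds suffice (Proposition 4.3). Limiting the work per round therefore increases the number of *rounds* superpolynomially.

### 1.1 Related Work

Roughgarden and Wang (2018) turned the double greedy algorithm of Buchbinder et al. (2015) into an online algorithm. Each element gets a *balancer*, a two-action learner that weighs the cost of wrongly including the element against the cost of wrongly excluding it. Their $\frac12$-regret against fixed sets is $O(n\sqrt T)$. Harvey et al. (2020) improved this to $O(\sqrt{nT})$, and Niazadeh et al. (2021) extended the method to other greedy algorithms and to bandit feedback.

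Our Lemma A.1 is the Roughgarden–Wang analysis written as one inequality, and we claim no novelty for it. A linearization of double greedy along two paths also appears in arXiv:2612.26992. The preprint arXiv:2612.46924 studies a related vector field in a weighted norm for parallel USM, which is close in spirit to our Lemma A.2.

The hierarchy of lazy learners in Section 2 is due to Dagan et al. (2024) and Peng and Rubinstein (2024). Kontogiannis et al. (2026) study swap regret for combinatorial bandits. For linear rewards, polynomial rates are known against restricted families of maps, such as linear ones (Gordon et al., 2008; Anagnostides et al., 2026). We place no restriction on $\phi$.

Our lower bound borrows three ideas. Tree-shaped adversaries are used by Dagan et al. and by Peng and Rubinstein. Daskalakis et al. (2024) embed such an adversary in a combinatorial action space using nearly orthogonal random vectors. Hiding a good cut from value queries goes back to Feige et al. (2011) and Vondrák (2013).

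### 1.2 Our Techniques

The known reduction runs learners at $H$ time scales and mixes them equally. Each learner pays for the swap benchmark of the next slower one. The fastest learner's benchmark is left unpaid, which costs about $1/H$ per round.

We give the levels geometrically decreasing weights, so that the unpaid term is exponentially small in $H$. Each learner must then pay for a level heavier than itself. In general this would mean beating the factor $\frac12$. However, we show that $\frac12$ can be beaten by a fixed multiple of the amount by which a uniformly random set falls short of it. This is enough, because the slowest level can play uniformly at random. The surplus comes from a quadratic term that the original analysis of the balancer discards.

For the lower bound we build a function with three relevant values. An uninformed set gets at most about $3.5$, a hidden set gets about $7$, and an easily discovered set gets $8$. We place one such function on each node of a tree of time intervals, with weights that grow with depth. A set that exploits a node reveals roughly when it was played, and the swap map uses this to exploit the next level down. If the learner exploits nothing, the hidden set removes the slack that the factor $\frac12$ would otherwise give it.

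### 1.3 Organization

Section 2 reduces swap regret to a subproblem about fixed sets. Section 3 solves the subproblem and states the upper bounds. Section 4 proves the lower bound. Appendix A analyzes our subroutine, and Appendix B removes the dependence on the horizon.

## 2 A Swap Regret Framework

Fix integers $B\ge2$ and $H\ge1$, and consider an *epoch* of $T=B^H$ rounds. For $h=0,\ldots,H$, split the epoch into $B^h$ consecutive *$h$-blocks* of equal length. Each $(h-1)$-block consists of $B$ many $h$-blocks.

> **Algorithm 1: Swap Regret Framework.**
>
> *Input:* a subroutine $\mathcal A$ for $B$ steps of online USM, and $\lambda\in[0,1]$.
>
> 1. Let $w_0,\ldots,w_H$ sum to one, with $w_h$ proportional to $(1+\lambda)^{-h}$.
> 2. Level $0$ always proposes the uniform distribution on $2^{[n]}$.
> 3. Level $h\ge1$ starts a new copy of $\mathcal A$ in each $(h-1)$-block. One step of this copy lasts for one $h$-block. The level proposes the copy's distribution throughout that block, and then gives the copy the average of the block's functions.
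> 4. In each round, announce the mixture of the proposals with weights $w_h$.

We require $\mathcal A$ to make *nonadaptive queries*: in each step it draws its query sets using fresh coins, without looking at that step's function. The framework can then draw these sets at the start of a block and keep running averages of their values. The coins affect no announcement until the block ends, so the block's functions do not depend on them.

### 2.1 The Subsidy Subproblem

For a run of $\mathcal A$ on functions $f^1,\ldots,f^B$, let $\mathrm{ALG}$ be its total reward. Let $\mathrm{OPT}=\max_O\sum_kf^k(O)$, and let $\mathrm{UNIF}$ be the total reward of the uniform distribution. For $\delta,\rho\ge0$, call $\mathcal A$ *$(\lambda,\delta,\rho)$-subsidizing* if, against every adaptive adversary,

$$
\mathbb E\big[\mathrm{ALG}-\tfrac12\mathrm{OPT}\big]\ \ge\ \lambda\,\mathbb E\big[\tfrac12\mathrm{OPT}-\mathrm{UNIF}\big]+\delta\,\mathbb E[\mathrm{OPT}]-\rho B. \tag{1}
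$$

The subroutine must earn half of the optimum and also cover a $\lambda$ fraction of the uniform distribution's shortfall. The parameter $\delta$ is zero except in Appendix B.

Let $\mathrm{OPT}_h$ denote the sum, over all $h$-blocks, of the total value of the best fixed set for that block. Refining the blocks can only help, so $\mathrm{OPT}_0\le\cdots\le\mathrm{OPT}_H\le T$.

**Theorem 2.1.** *With a $(\lambda,\delta,\rho)$-subsidizing subroutine, one epoch of Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Swap}]\le\big(\rho+\tfrac12w_H\big)T-\tfrac\delta3\,\mathbb E[\mathrm{OPT}_0].
$$

*Proof.* Fix any map $\phi$. The proposal of level $h$ is constant on each $h$-block, and hence so is its image under $\phi$. On that block, the image earns no more than the best fixed set. Therefore

$$
\max_\phi\sum_t\mathbb E_{S\sim P^t}f^t(\phi(S))\le\sum_{h=0}^Hw_h\mathrm{OPT}_h. \tag{2}
$$

Let $R_h$ be the total reward of the proposals of level $h$. In particular, $R_0$ is the reward of the uniform distribution. For $h\ge1$, apply (1) to each copy at level $h$, regarding the other levels as part of its adversary. Multiplying by the length of an $h$-block and summing over the copies gives

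$$
\mathbb E[R_h]\ge\mathbb E\Big[\tfrac{1+\lambda}2\mathrm{OPT}_{h-1}-\lambda R_0+\delta\,\mathrm{OPT}_0\Big]-\rho T.
$$

The weights satisfy $(1+\lambda)w_h=w_{h-1}$. It follows that $\lambda\sum_{h\ge1}w_h=w_0-w_H$ and that $w_0\le\frac23$. Hence

$$
\mathbb E\sum_{h=0}^Hw_hR_h\ \ge\ \mathbb E\Big[\tfrac12\sum_{h=0}^{H-1}w_h\mathrm{OPT}_h+w_HR_0+\tfrac\delta3\mathrm{OPT}_0\Big]-\rho T.
$$

Subtract this from half the expectation of (2), and use $R_0\ge0$ and $\mathrm{OPT}_H\le T$. ∎

For longer horizons we restart after every epoch. The swap regret of the whole sequence is at most the sum over epochs, and an unfinished epoch contributes at most $B^H$.

The algorithm of Roughgarden and Wang is $(0,0,O(n/\sqrt B))$-subsidizing. For $\lambda=0$ we have $w_H=1/(H+1)$, and we recover the bound implied by earlier work.

**Corollary 2.2.** *There is an efficient algorithm with $\mathbb E[\mathrm{Swap}]\le\epsilon T+(n/\epsilon)^{O(1/\epsilon)}$.*

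## 3 A Quasi-Polynomial Algorithm

Any constant $\lambda>0$ makes $w_H$ exponentially small. We achieve $\lambda=\frac15$.

For $p\in[0,1]^n$, write $S\sim p$ for the set containing each $i$ independently with probability $p_i$. Let $p^\circ=(\frac12,\ldots,\frac12)$. A *probe of $f$ at $p$* is the following random vector.

1. Draw $S\sim p$, and draw $s$ uniformly from $[0,1]$. Mark each element independently with probability $s$.
2. Let $X$ be the set of marked elements of $S$. Let $Y$ be $X$ together with all unmarked elements.
3. Put $\alpha_i=f(X\cup\{i\})-f(X\setminus\{i\})$ and $\beta_i=f(Y\setminus\{i\})-f(Y\cup\{i\})$.
4. Return the vector with coordinates $(1-p_i)\alpha_i-p_i\beta_i\in[-1,1]$.

The sets $X$ and $Y$ are the two candidate solutions of double greedy, partway through a random ordering of the elements. The expression $(1-p_i)\alpha_i-p_i\beta_i$ is the update of the Roughgarden–Wang balancer. Our subroutine also listens to the update that a balancer frozen at $\frac12$ would receive.

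> **Algorithm 2: Subsidizing Balancer.**
>
> Set $p^1=p^\circ$. For $k=1,\ldots,B$:
>
> 1. Propose the distribution $S\sim p^k$ and receive $f^k$.
> 2. Let $\hat g^k$ be $\frac56$ times a probe of $f^k$ at $p^k$, plus $\frac16$ times a probe of $f^k$ at $p^\circ$.
> 3. Set $p^{k+1}=p^k+\hat g^k/\sqrt B$, and clip each coordinate to $[\frac15,\frac45]$.

Each step makes $O(n)$ nonadaptive queries. The next theorem is proved in Appendix A.

**Theorem 3.1.** *Against any adaptive adversary, Algorithm 2 satisfies*

$$
\tfrac56\mathrm{ALG}+\tfrac16\mathrm{UNIF}\ \ge\ \tfrac12\mathrm{OPT}+\tfrac14\sum_kf^k(\emptyset)-\mathrm{Err},
$$

*where $\mathrm{Err}\ge0$ and $\mathbb E[\mathrm{Err}]\le2n\sqrt B$. In particular, it is $(\frac15,0,3n/\sqrt B)$-subsidizing.*

**Corollary 3.2.** *For every $\epsilon\in(0,\frac12]$ there is an algorithm, using $O(n\log(1/\epsilon))$ queries and $\mathrm{poly}(n,\log(1/\epsilon))$ operations per round, with*

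$$
\mathbb E[\mathrm{Swap}]\le\epsilon T+(n/\epsilon)^{O(\log(1/\epsilon))}\qquad\text{for all }T.
$$

*Proof.* Apply Theorems 2.1 and 3.1 with $B=\lceil36n^2/\epsilon^2\rceil$ and $H=\lceil\log_{6/5}(1/\epsilon)\rceil$. Then $\rho\le\epsilon/2$ and $w_H\le\epsilon$. ∎

For $\epsilon\ge1/\mathrm{poly}(n)$, applying the corollary with $\epsilon/2$ shows that $n^{O(\log(1/\epsilon))}$ rounds suffice. Appendix B shows that a depth of $O(\log n)$ is enough for every horizon.

**Theorem 3.3.** *There is an efficient algorithm, which does not need to know $T$, with $\mathbb E[\mathrm{Swap}]\le n^{O(\log n)}$ for all $T$ and all $n\ge2$.*

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $n$ be sufficiently large, let $H$ be an integer with $1\le H\le(\ln n)/20$, and let $T\le\lfloor n^{1/6}\rfloor^H$. For every algorithm that makes at most $2^{n^{1/4}}$ value queries per round, there is a fixed sequence of $T$ submodular functions on which*

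$$
\mathbb E[\mathrm{Swap}]\ge9^{-H}\,T/8.
$$

For $\epsilon\le1/81$, take $H=\lfloor\min\{\log_9\frac1{9\epsilon},\frac{\ln n}{20}\}\rfloor$. The theorem then says that average regret $\epsilon$ requires $n^{\Omega(\log\min\{n,1/\epsilon\})}$ rounds. Taking $H$ and $T$ as large as allowed gives cumulative regret $n^{\Omega(\log n)}$. These bounds match Corollary 3.2 and Theorem 3.3.

### 4.1 The Gadget

Fix signs $\xi\in\{-1,1\}^n$, and call $Z=\{i:\xi_i=1\}$ the *hidden set*. Fix disjoint sets $I,J$ of size $m$, and a number $\eta\in(0,\frac18]$. For a set $S$, put

$$
x=\frac{|S\cap I|}m,\qquad y=\frac{|S\cap J|}m,\qquad d=\frac1m\sum_{i\in S\cap I}\xi_i,\qquad e=\frac1m\sum_{i\in S\cap J}\xi_i.
$$

The *visible function* $V$ and the *gadget* $G$ are

$$
V(S)=3x(1-x)+3y(1-y)+8x(1-y),\qquad G(S)=V(S)+\psi(d-\eta,\,e-\eta),
$$

where

$$
\psi(a,b)=\begin{cases}
0&\text{if }a\le0\text{ and }b\le0,\\
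-\frac73b^2&\text{if }b\ge0\text{ and }3a+4b\le0,\\
-\frac73a^2&\text{if }a\ge0\text{ and }4a+3b\le0,\\
3a^2+8ab+3b^2&\text{otherwise.}
\end{cases}
$$

The function $V$ is a weighted directed cut function, so it is nonnegative and submodular.

**Lemma 4.2.** *Suppose that $|\sum_{i\in I}\xi_i|\le\eta m$ and $|\sum_{i\in J}\xi_i|\le\eta m$. Then:*

1. *$G$ is submodular, takes values in $[0,16]$, and depends only on $S\cap(I\cup J)$. Adding or removing one element changes it by $O(1/m)$.*
2. *$G(S)=V(S)$ whenever $d,e\le\eta$.*
3. *$V(S)\le8$ always, and $V(S)\le\frac72+5\eta$ whenever $x-y\le\eta$.*
4. *$G(I)=8$ and $G(Z)\ge7-O(\eta)$.*

*Proof.* The identities

$$
3a^2+8ab+3b^2=\tfrac13(3a+4b)^2-\tfrac73b^2=\tfrac13(4a+3b)^2-\tfrac73a^2 \tag{3}
$$

show that adjacent pieces of $\psi$ differ by a multiple of the square of a linear form vanishing on their common boundary. So $\psi$ is continuously differentiable. On every piece, $|\psi_{aa}|\le6$, $|\psi_{bb}|\le6$ and $|\psi_{ab}|\le8$.

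The quantities $x,y,d,e$ are linear in the indicator vector of $S$. Thus $G$ extends to a continuously differentiable, piecewise quadratic function on $[0,1]^n$. On each piece,

$$
m^2\,\partial_i\partial_jG=\begin{cases}-6+\xi_i\xi_j\psi_{aa}&i,j\in I,\\-6+\xi_i\xi_j\psi_{bb}&i,j\in J,\\-8+\xi_i\xi_j\psi_{ab}&i\in I,\ j\in J.\end{cases}
$$

All of these are nonpositive. Since the gradient is continuous, each $\partial_iG$ is nonincreasing in every coordinate. Integrating along coordinate $i$ gives submodularity. The first derivatives are $O(1/m)$.

Write $a_+=\max\{a,0\}$. On the last piece $\max\{a,b\}\ge0$, so (3) gives $\psi(a,b)\ge-\frac73(a_+^2+b_+^2)$ everywhere. We have $d\le x$, and the hypothesis gives $d\le\eta+1-x$. Hence $(d-\eta)_+^2\le x(1-x)$, and similarly $(e-\eta)_+^2\le y(1-y)$. This proves $G\ge0$. Both arguments of $\psi$ have absolute value at most $\frac12+2\eta\le\frac34$, so $\psi\le14\cdot\frac9{16}<8$. Together with part 3, this gives $G\le16$.

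Part 2 is immediate. For part 3, let $\mu=(x+y)/2$ and expand:

$$
V=14\mu(1-\mu)+4(x-y)+\tfrac12(x-y)^2.
$$

The first term is at most $\frac72$, and the rest is increasing in $x-y\in[-1,1]$.

For part 4, at $S=I$ we have $x=1$, $y=e=0$ and $d\le\eta$, so $G(I)=8$. At $S=Z$, all of $x,y,d,e$ are within $\eta$ of $\frac12$. When $x=y=\frac12$ we have $V=\frac72$, and also $\psi(\frac12,\frac12)=\frac72$. ∎

### 4.2 Proof of Theorem 4.1

**The instance.** Set $B=\lfloor n^{1/6}\rfloor$, $m=\lceil n^{2/3}\rceil$ and $\eta=n^{-1/8}$. Take a complete $B$-ary tree of depth $H$, which has at most $\exp(\ln^2n)$ nodes. Round $t$ corresponds to the $t$-th leaf from the left. Every node counts as its own ancestor and descendant, and $v_h(t)$ denotes the ancestor of leaf $t$ at depth $h$.

Draw one uniformly random $\xi$, shared by all nodes. Independently for each non-root node $v$, draw a uniformly random pair $(I_v,J_v)$ of disjoint sets of size $m$. Let $W_v=I_v\cup J_v$, and attach the subscript $v$ to the quantities of Section 4.1. The adversary plays

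$$
f^t=\frac1{16}\sum_{h=1}^H\omega_h\,G_{v_h(t)},\qquad\omega_h=\frac{8\cdot9^{h-1}}{9^H-1}.
$$

The weights $\omega_h$ sum to one. If the hypothesis of Lemma 4.2 fails at some node, the adversary plays the zero function throughout instead.

Say that $S$ *matches* a non-root node $v$ if $x_v(S)-y_v(S)>\eta$. Every set matches the root. A non-root node is *fresh at time $t$* if it is not an ancestor of any leaf before $t$.

**What the algorithm can learn.** Let $S^t$ be a sample from $P^t$. Consider also a *decoy run*, which uses the same coins but has every $G_v$ replaced by $V_v$. With probability at least $1-\eta$, all of the following hold.

- **(a)** The hypothesis of Lemma 4.2 holds at every node.
- **(b)** $|W_u\cap W_v|\le8m^2/n$ for all $u\ne v$.
- **(c)** Every set queried or sampled in the decoy run has $d_v,e_v\le\eta$ for all $v$.
- **(d)** In the decoy run, no $S^t$ matches a node that is fresh at time $t$.

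To see this, use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement (Hoeffding, 1963). The sets $I_v,J_v$ and the entire decoy run are independent of $\xi$. So each single condition in (a) or (c) fails with probability at most $2\exp(-\eta^2m/2)$. In the decoy run, $S^t$ is independent of $(I_v,J_v)$ when $v$ is fresh. Both $x_v$ and $y_v$ then have mean $|S^t|/n$, and the same bound applies to each condition in (d). Each intersection in (b) has mean $4m^2/n$, and exceeds twice its mean with probability at most $\exp(-n^{1/3})$. Finally, $\eta^2m\ge n^{5/12}$ and there are $\exp(O(n^{1/4}))$ conditions, so a union bound proves the claim.

Assume (a)–(d) from now on. By Lemma 4.2(2) and induction on the queries, the real run coincides with the decoy run. In addition, $G_v(S^t)=V_v(S^t)$ for all $v$ and $t$.

**The swap map.** For a set $S$, let $\ell(S)$ be the last node, in preorder, that $S$ matches. Let $D(S)$ consist of all children of ancestors of $\ell(S)$, so that $|D(S)|\le HB$. Define

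$$
\phi(S)=\Big(Z\cup\bigcup_{u\in D(S)}I_u\Big)\setminus\bigcup_{u\in D(S)}J_u.
$$

This map depends only on the instance.

Fix a non-root node $v$. By (b), the sets $W_u$ with $u\in D(S)\setminus\{v\}$ cover at most $8HBm^2/n\le\eta m$ elements of $W_v$. On the rest of $W_v$, the set $\phi(S)$ agrees with $I_v$ if $v\in D(S)$, and with $Z$ otherwise. Parts 1 and 4 of Lemma 4.2 give

$$
G_v(\phi(S))\ge\begin{cases}8-O(\eta)&\text{if }v\in D(S),\\7-O(\eta)&\text{in all cases.}\end{cases} \tag{4}
$$

**The regret in one round.** Fix $t$, and let $h$ be the largest depth for which $S^t$ matches $v_h(t)$. Leaf $t$ is fresh at time $t$, so $h\le H-1$.

The node $\ell(S^t)$ equals $v_h(t)$ or follows it in preorder. A node that follows $v_h(t)$ without being its descendant has all of its leaves after $t$, and so is fresh. By (d), $\ell(S^t)$ is therefore a descendant of $v_h(t)$. Consequently $v_1(t),\ldots,v_{h+1}(t)$ all belong to $D(S^t)$.

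Combining this with (4) and Lemma 4.2(3) gives the following bounds for $v=v_k(t)$, each up to an additive $O(\eta)$.

| Depth $k$ | $\frac12G_v(\phi(S^t))$ is at least | $G_v(S^t)$ is at most |
|---|---|---|
| $k\le h$ | $4$ | $8$ |
| $k=h+1$ | $4$ | $7/2$ |
| $k>h+1$ | $7/2$ | $7/2$ |

Since $\omega_{h+1}=9^h\omega_1$ and $\sum_{k\le h}\omega_k=\omega_1(9^h-1)/8$,

$$
16\Big(\tfrac12f^t(\phi(S^t))-f^t(S^t)\Big)\ \ge\ \frac{\omega_{h+1}}2-4\sum_{k\le h}\omega_k-O(\eta)\ =\ \frac{\omega_1}2-O(\eta).
$$

If one of (a)–(d) fails, the round still contributes at least $-1$ to the regret. As $\omega_1\ge8\cdot9^{-H}$, the expected contribution of each round is at least $9^{-H}/4-O(\eta)$. Because $9^{-H}\ge n^{-0.11}$, this exceeds $9^{-H}/8$ for large $n$. Sum over $t$, and fix an instance on which the expected regret is at least its average over instances. ∎

### 4.3 Unlimited Queries

The restriction on queries in Theorem 4.1 is necessary.

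**Proposition 4.3.** *With unlimited queries, one can achieve $\mathrm{Swap}\le\epsilon T+O(n^2/\epsilon^4)$.*

*Proof.* Multiplicative weights over all $2^n$ sets earns at least $\mathrm{OPT}-O(\sqrt{nB})$ in $B$ steps (Freund and Schapire, 1997). Use it in Algorithm 1 with $B=O(n/\epsilon^2)$, $H=2$, and the weights $(w_0,w_1,w_2)=(0,\frac23,\frac13)$. The reward in an epoch of $T=B^2$ rounds is at least $\frac23\mathrm{OPT}_0+\frac13\mathrm{OPT}_1-\epsilon T$. By (2), half of the benchmark is at most $\frac13\mathrm{OPT}_1+\frac16\mathrm{OPT}_2$.

A uniformly random set earns at least a quarter of the maximum of any nonnegative submodular function (Feige et al., 2011). Hence $\mathrm{OPT}_2\le4R_0\le4\,\mathrm{OPT}_0$, and the claim follows. ∎

## Appendix A: Proof of Theorem 3.1

**Reminder of Theorem 3.1.** *Algorithm 2 satisfies $\frac56\mathrm{ALG}+\frac16\mathrm{UNIF}\ge\frac12\mathrm{OPT}+\frac14\sum_kf^k(\emptyset)-\mathrm{Err}$, where $\mathrm{Err}\ge0$ and $\mathbb E[\mathrm{Err}]\le2n\sqrt B$.*

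We first consider a single function $f$. Let $F(p)=\mathbb E_{S\sim p}f(S)$ be its multilinear extension. By submodularity, $\partial_i\partial_jF\le0$ for all $i,j$. Define

$$
X_p(s)=sp,\qquad Y_p(s)=\mathbf 1-s(\mathbf 1-p),
$$

$$
a_i(p)=\int_0^1\partial_iF(X_p(s))\,ds,\qquad b_i(p)=-\int_0^1\partial_iF(Y_p(s))\,ds,\qquad c_i=a_i+b_i.
$$

Since $X_p(s)\le Y_p(s)$, we have $c_i\ge0$. Write $r=p-p^\circ$ and $Q=\sum_ic_i(p)r_i^2$. Given $s$, the sets in a probe are distributed as $X\sim X_p(s)$ and $Y\sim Y_p(s)$. The mean of a probe at $p$ is therefore the vector $g(p)$ with

$$
g_i(p)=(1-p_i)a_i-p_ib_i=\tfrac12(a_i-b_i)-r_ic_i. \tag{5}
$$

Fix a set $O$ with indicator vector $o$, and let $\sigma=2o-\mathbf 1$. Put $\Gamma=\frac12f(O)+\frac14f(\emptyset)$.

**Lemma A.1.** *For all $p\in[0,1]^n$, we have $\Gamma-F(p)\le\langle g(p),\sigma/4-r\rangle-Q$.*

*Proof.* Integrating along the two paths gives

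$$
F(p)-f(\emptyset)=\sum_ip_ia_i,\qquad F(p)-f([n])=\sum_i(1-p_i)b_i.
$$

The hybrid point $sp+(1-s)o$ lies between $X_p(s)$ and $Y_p(s)$. So the value of $\partial_iF$ there lies between $\partial_iF(Y_p(s))$ and $\partial_iF(X_p(s))$. Integrating along the hybrid path gives $f(O)-F(p)\le\sum_iC_i$, where $C_i=(1-p_i)a_i$ for $i\in O$ and $C_i=p_ib_i$ for $i\notin O$. These are the two costs that a balancer must control. Since $f([n])\ge0$,

$$
2\big(\Gamma-F(p)\big)\le\sum_i\Big[C_i-\tfrac12\big(p_ia_i+(1-p_i)b_i\big)\Big].
$$

In both cases $C_i=\frac14c_i-\frac12r_i(a_i-b_i)+\frac12\sigma_ig_i$. The term subtracted from it equals $\frac14c_i+\frac12r_i(a_i-b_i)$. By (5), the $i$-th summand is

$$
\tfrac12\sigma_ig_i-r_i(a_i-b_i)=\tfrac12\sigma_ig_i-2r_ig_i-2r_i^2c_i.
$$

Sum over $i$ and divide by two. ∎

A guarantee against fixed sets needs only $Q\ge0$. The next lemma lets us spend $Q$ on the subsidy.

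**Lemma A.2.** *For all $p\in[\frac15,\frac45]^n$, we have $\langle g(p^\circ)-g(p),r\rangle\le6Q$.*

*Proof.* For $q$ on the segment from $p^\circ$ to $p$, define the symmetric matrix $M(q)$ with nonnegative entries

$$
M_{ij}(q)=-\int_0^1s\,\big[\partial_i\partial_jF(X_q(s))+\partial_i\partial_jF(Y_q(s))\big]\,ds.
$$

The Jacobian of $q\mapsto a(q)-b(q)$ is $-M(q)$. So (5) gives

$$
\langle g(p^\circ)-g(p),r\rangle=Q+\frac12\int_0^1r^\top M(p^\circ+\tau r)\,r\;d\tau. \tag{6}
$$

We bound the row sums of $M(q)$. Let $\gamma_i(q,s)=\partial_iF(X_q(s))-\partial_iF(Y_q(s))\ge0$. Its integral over $s\in[0,1]$ is $c_i(q)$, and $\gamma_i(q,1)=0$. Integration by parts yields

$$
c_i(q)=-\int_0^1s\sum_j\big[q_j\,\partial_i\partial_jF(X_q(s))+(1-q_j)\,\partial_i\partial_jF(Y_q(s))\big]ds\ \ge\ \frac15\sum_jM_{ij}(q).
$$

Next, each $q_j$ lies between $\frac12$ and $p_j$. Hence $q\ge p/2$ and $\mathbf 1-q\ge(\mathbf 1-p)/2$, which means that $X_q(s)\ge X_p(s/2)$ and $Y_q(s)\le Y_p(s/2)$. It follows that $\gamma_i(q,s)\le\gamma_i(p,s/2)$, and so $c_i(q)\le2c_i(p)$.

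Row $i$ of $M(q)$ therefore sums to at most $10c_i(p)$. Using $r_ir_j\le\frac12(r_i^2+r_j^2)$ and symmetry, we get $r^\top M(q)\,r\le10Q$. Substitute this into (6). ∎

*Proof of Theorem 3.1.* Let $p\in[\frac15,\frac45]^n$ and $\bar g=\frac56g(p)+\frac16g(p^\circ)$. Lemma A.2 says that $\langle\bar g,r\rangle\le\langle g(p),r\rangle+Q$. Apply Lemma A.1 at $p$ and at $p^\circ$, with weights $\frac56$ and $\frac16$:

$$
\begin{aligned}
\Gamma-\tfrac56F(p)-\tfrac16F(p^\circ)&\le\langle\bar g,\sigma/4\rangle-\tfrac56\big(\langle g(p),r\rangle+Q\big)\\
&\le\tfrac56\big\langle\bar g,\tfrac3{10}\sigma-r\big\rangle.
\end{aligned} \tag{7}
$$

Now let $\bar g^k$ and $r^k$ denote these quantities at step $k$. Algorithm 2 clips each coordinate of $r^k$ to $[-\frac3{10},\frac3{10}]$, an interval that contains $z=\frac3{10}\sigma_i$. We use the usual potential for online gradient ascent (Zinkevich, 2003):

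$$
(r_i^{k+1}-z)^2\le(r_i^k-z)^2-\frac{2}{\sqrt B}\,\hat g_i^k\,(z-r_i^k)+\frac1B.
$$

Summing over $k$ gives $\sum_k\hat g_i^k(z-r_i^k)\le\sqrt B$.

The probes use fresh coins. So the errors $\Delta_i^k=\bar g_i^k-\hat g_i^k$ are martingale differences with conditional variance at most one, even against an adaptive adversary. Define

$$
\mathrm{Err}=\sum_{i=1}^n\Big(\sqrt B+\tfrac3{10}\Big|\sum_k\Delta_i^k\Big|+\Big|\sum_k\Delta_i^kr_i^k\Big|\Big).
$$

Then $\sum_k\langle\bar g^k,\frac3{10}\sigma-r^k\rangle\le\mathrm{Err}$ for all $\sigma$ simultaneously. Martingale differences are orthogonal, so the Cauchy–Schwarz inequality gives $\mathbb E[\mathrm{Err}]\le1.6\,n\sqrt B$.

Sum (7) over $k$, with $O$ the best set in hindsight, to obtain the stated inequality. Multiplying it by $\frac65$ and taking expectations gives (1) with $\lambda=\frac15$, $\delta=0$ and $\rho=3n/\sqrt B$. ∎

## Appendix B: Unbounded Horizons

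**Reminder of Theorem 3.3.** *There is an efficient algorithm with $\mathbb E[\mathrm{Swap}]\le n^{O(\log n)}$ for all $T$.*

*Proof.* We first build a subroutine with $\delta>0$. We then group the rounds so that this surplus covers the errors in Theorem 2.1.

**A small surplus.** We use $n+1$ experts. Expert $0$ plays $\emptyset$. Expert $i\in[n]$ runs Algorithm 2 on the submodular functions $S\mapsto f^k(S\cup\{i\})$. It draws $S$ from that algorithm with probability $\frac56$ and uniformly otherwise, and plays $S\cup\{i\}$.

Let $O$ be the best set in hindsight. If $O$ is empty, expert $0$ earns $\mathrm{OPT}$. Otherwise, nonnegative submodular functions are subadditive, so some $i\in O$ has $\sum_kf^k(\{i\})\ge\mathrm{OPT}/n$. By Theorem 3.1, this expert earns at least $(\frac12+\frac1{4n})\mathrm{OPT}-\mathrm{Err}_i$. We bound $\mathrm{Err}_i$ by $\sum_j\mathrm{Err}_j$, whose mean is at most $2n^2\sqrt B$.

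Combine the experts by multiplicative weights, using one sampled reward per expert in each step. The regret on the samples is $O(\sqrt{B\log(n+1)})$. Each expert's total sampling error has expected absolute value at most $\sqrt B$, and the mixture's sampling error has mean zero. The expected reward of the combination is thus at least $(\frac12+\frac1{4n})\mathbb E[\mathrm{OPT}]-O(n^2\sqrt B)$.

Let $\mathcal A$ be the equal mixture of this combination and a copy of Algorithm 2 run on the original functions. Its queries are nonadaptive. Averaging the two guarantees shows that $\mathcal A$ is $(\frac1{10},\frac1{8n},O(n^2/\sqrt B))$-subsidizing.

**Grouping rounds.** Define the *mass* of $f$ to be $f(\emptyset)+\sum_if(\{i\})$. Mass is additive in $f$, and it is at least $\max_Sf(S)$. Group consecutive rounds into a batch, closing the batch as soon as its total mass reaches $1$.

Keep the announced distribution fixed during each batch. When the batch closes, pass half the sum of its functions to Algorithm 1 as a single round. This function takes values in $[0,1]$ and has mass at least $\frac12$. The swap regret on complete batches is exactly twice the swap regret seen by Algorithm 1.

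In an epoch of $L=B^H$ batches, the empty set or some singleton has total value at least $L/(2n+2)\ge L/(4n)$. Hence $\frac\delta3\mathrm{OPT}_0\ge L/(96n^2)$. Choose $B=O(n^8)$ and $H=O(\log n)$ so that $\rho$ and $w_H/2$ are each at most $1/(200n^2)$. By Theorem 2.1, every complete epoch has nonpositive expected swap regret, conditional on the past.

For the analysis, extend the sequence after round $T$ by the constant function $1$ until the current epoch ends. There are at most $T$ epochs, and whether an epoch starts is determined by the past. So the extended sequence has nonpositive expected swap regret.

Each added round closes a batch, so at most $L$ rounds are added. Each of them contributes exactly $-\frac12$ for every $\phi$. Removing them gives $\mathbb E[\mathrm{Swap}]\le L/2=n^{O(\log n)}$. ∎
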